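\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\avv}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\Re}{\mathop{\rm Re}}
\renewcommand{\Im}{\mathop{\rm Im}}

\begin{document}

\title{Conditionally Gaussian waves and a lower bound on eigenstate correlations\\ in the Anderson model on graphs of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tikhonov and Mirlin expressed eigenfunction correlations in the delocalized phase on random regular graphs through Green functions. We determine what remains of their formulas on an arbitrary sequence of graphs of bounded degree. The hopping is unity, and the site energies are independent with a fixed bounded, compactly supported, piecewise smooth density. We prove that, in subsequential local limits around a random site and a random energy, the amplitudes of all nearby eigenstates at all nearby sites are conditionally Gaussian. Their covariance is a product of two factors. One is an envelope matrix common to all these sites. The other is the imaginary part of the Green function of the finite graph, taken just above the scale of the level spacing. Consequently, the ergodic formula for the self-correlation, written with this Green function, is a lower bound at every fixed distance and every disorder strength. On expanders, including deterministic ones, the envelope is constant over the whole sample. If in addition an averaged eigenfunction moment $P_q$ with $q>2$ is $O(N^{1-q})$, the bound is attained and nearby eigenstates are conditionally independent Gaussian waves. Delocalization itself is not proved.
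\end{abstract}
\maketitle

\section{Introduction}

The Anderson model on random regular graphs (RRG) is one of the few disordered systems whose eigenfunction statistics can be worked out analytically. Extending the supersymmetric treatment of sparse random matrices \cite{FM}, Tikhonov and Mirlin \cite{TM} calculated two correlation functions for sites $x,y$ at distance $r$. The first, $\alpha(r)$, is the average of $\psi_k(x)^2\psi_k(y)^2$. The second, $\beta(r,\omega)$, is the average of $\psi_k(x)^2\psi_l(y)^2$ for different states separated by an energy $\omega$. In the delocalized phase and for a large number of sites $N$, their results take the form
\begin{equation}
N^2\alpha(r)=\frac{\overline{\nu_{xx}\nu_{yy}+2\nu_{xy}^2}}{\rho^2},\qquad
N^2\beta(r,\omega\to0)=\frac{\overline{\nu_{xx}\nu_{yy}}}{\rho^2}.
\label{TM}
\end{equation}
Here $\pi\nu_{xy}$ is the imaginary part of the Bethe-lattice Green function and $\rho$ is the density of states. (We display the normalization by $\rho$ and leave retarded--retarded averages unfactorized.) The derivation uses a saddle point that appears after averaging over graphs.

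Equations (\ref{TM}) are Wick's formulas for independent Gaussian waves with covariance $\nu_{xy}/\rho$, as in Berry's conjecture \cite{Berry}. In other geometries the $\sigma$ model predicts Gaussian waves modulated by a slowly varying random envelope \cite{Mirlin}. This raises two questions. Can any graph have weaker self-correlations than those in Eq.~(\ref{TM})? And which property of RRG is responsible for the absence of an envelope?

The closest rigorous results rely on randomness of the graph. Backhausz and Szegedy \cite{BS} showed that eigenvectors of RRG without a potential are locally Gaussian waves, with a variance between zero and one. Their entropy method was extended to configuration models in Ref.~\cite{DM}, and loss of variance in the bulk was excluded in Ref.~\cite{HHW}. For weak box disorder on RRG, Ref.~\cite{OAI} obtains conditionally Gaussian amplitudes and Wigner--Dyson statistics. On deterministic, locally tree-like expanders, Anantharaman and Sabri \cite{AS} proved quantum ergodicity, which concerns quadratic observables and does not determine the law of the amplitudes. Gaussian eigenvectors are also known under mean-field noise \cite{BY,MY}, and delocalization on tori of dimension at least three at weak disorder is treated in Ref.~\cite{tori}.

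In this paper only the site energies are random, and their strength is arbitrary. For graphs of bounded degree, in the limit defined in Sec.~\ref{s2}, we prove the following.
\begin{itemize}
\item[(i)] The amplitudes of nearby states $k,l$ at nearby sites $x,y$ are conditionally jointly Gaussian with covariance $C_{kl}\nu_{xy}$. The envelope $C$ is the same at all these sites, and $\nu$ is computed on the finite graph.
\item[(ii)] With this $\nu$, the first formula in Eq.~(\ref{TM}) is a lower bound at every fixed distance. At $r=0$ one may also use the infinite-volume Green function.
\item[(iii)] On every sequence of expanders the envelope is constant over the sample. Both formulas in Eq.~(\ref{TM}), again with the finite-graph $\nu$, then follow from ergodic scaling of a single moment $P_q=\sum_x|\psi(x)|^{2q}$ with $q>2$.
\end{itemize}
Thus, in the presence of site disorder, the conclusion of Backhausz and Szegedy holds for typical eigenstates of all expanders, without a random graph or a local tree structure. The main points are the product form of the covariance and the spatial constancy of the envelope. The proof is an integration by parts in one site energy. It borrows Stein's characterization of the Gaussian law \cite{Stein} and the logarithmic cutoff of Mermin--Wagner arguments \cite{MS}.

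Section \ref{s2} defines the model and its microscopic limit. The Gaussian structure is derived in Sec.~\ref{s3}. The lower bound and the case of expanders are the subject of Sec.~\ref{s4}, and Sec.~\ref{s5} contains a summary.

\section{Model}
\label{s2}

We consider a deterministic sequence of graphs with $N\to\infty$ vertices and uniformly bounded degrees. (A random graph is treated by fixing its realization.) The Hamiltonian is
\begin{equation}
(H\psi)(x)=\sum_{y\sim x}\psi(y)+\epsilon_x\psi(x).
\end{equation}
The $\epsilon_x$ are independent, with a fixed density $\gamma$ that is bounded, compactly supported and piecewise $C^1$. Box disorder of any width is included. These assumptions are in force throughout. We write $\E$ for the average over samples, $\av{f}=N^{-1}\sum_xf(x)$ for the site average, and $\avv{\cdot}$ for the average over two sites $x,z$. Constants are denoted by $K$.

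To label nearby sites, split the edges into a bounded number of matchings. Each matching defines an involution $\theta$ of the vertex set, which fixes unmatched vertices. Let $\Gamma$ be the group of reduced words in these involutions, with identity $o$. The ball of radius $r$ around $x$ consists of the sites $\tau x$ with $\tau$ of length at most $r$. Every $\tau\in\Gamma$ is a permutation and so preserves site averages.

Choose $E$ uniformly in a fixed compact interval $I$, and rescale the eigenvalues and the real normalized eigenfunctions:
\begin{equation}
e_l=N(\lambda_l-E),\qquad \dots\le e_0<0\le e_1\le\dots,\qquad u_l=\pm\sqrt N\psi_l .
\end{equation}
The signs are independent and fair. For labels out of range, $e_l=\pm\infty$ and $u_l=0$. The Green function is
\begin{equation}
G_{xy}(\zeta)=(H-E-\zeta/N)^{-1}_{xy}=\sum_l\frac{u_l(x)u_l(y)}{e_l-\zeta},\qquad \nu_x(b)=\frac1\pi\Im G_{xx}(ib).
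\end{equation}

We use three standard estimates. If $n_J$ counts the $e_l$ in an interval $J$, the bounds of Wegner and Minami \cite{WM} read
\begin{equation}
\E\, n_J\le K|J|,\qquad \E\, n_J(n_J-1)\le K|J|^2 .
\label{WM}
\end{equation}
The weak $L^1$ bound for Cauchy transforms \cite{Loomis} states that, for all $\eta,M>0$,
\begin{equation}
\bigl|\{E\in\mathbb R:\ |(H-E-i\eta)^{-1}_{xy}|>M\}\bigr|\le K/M .
\label{weak}
\end{equation}
We also need the Schur complement formulas
\begin{equation}
G_{xx}=\frac1{\epsilon_x-\Sigma_x},\qquad G_{xy}=a_{xy}G_{xx},\qquad G_{yy}=G^{(x)}_{yy}+a_{xy}^2G_{xx},
\label{schur}
\end{equation}
in which $\Sigma_x$, $a_{xy}$ and $G^{(x)}_{yy}$ do not depend on $\epsilon_x$.

Let $b_N\to\infty$ slowly, as specified below. The data seen from a root $x$ are $X=(u,g,V)$, where
\begin{equation}
u_l(\tau)=u_l(\tau x),\qquad g_{\tau\tau'}=G_{\tau x,\tau'x}(ib_N),\qquad V=\bigl(\epsilon_{\tau x},\,1\{\tau x=\tau'x\}\bigr)_{\tau,\tau'} .
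\end{equation}
Thus $V$ records the local graph and potential. We put $\nu_{\tau\tau'}=\pi^{-1}\Im g_{\tau\tau'}$ and $\nu=\nu_{oo}$. Let $\mu$ be the empirical law of $X$ over all roots, and call $\Omega=(E,(e_l),\mu)$ the sample. We keep the notation $\av{\cdot}$ for integration with respect to $\mu$ in the limit. For a function $F$ of $(\Omega,X)$, we denote by $F\circ\tau$ its value when the root is moved to $\tau x$. The measure $\mu$ is invariant under these moves.

\begin{lemma}\label{l1}
Every sequence of graphs has a subsequence, and a choice of $b_N\to\infty$, along which $\Omega$, $X$ and the functions $G_{\tau x,\tau'x}(\cdot)$ converge jointly in law for a uniform root $x$, with the following properties.

(a) In the limit, either all $e_l$ are infinite, or all are finite, distinct and nonzero. As $b\to\infty$, $G(ib)\to g$ almost surely, and
\begin{equation}
\sum_lt_l\,u_l(\tau)u_l(\tau')\to\nu_{\tau\tau'}\quad\text{in }L^1,\qquad t_l=\frac{b}{\pi(e_l^2+b^2)} .
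\label{lln}
\end{equation}
If the levels are finite and $\nu_{\tau\tau}=0$, then $u_l(\tau)=0$ for all $l$.

(b) For fixed $M$, the variables $\nu_x(1)\,1\{|g_{oo}|\le M\}$ are uniformly integrable in $N$.

(c) Almost surely, either all $\nu_{\tau\tau}$ vanish, or $\nu_{\tau\tau}>0$ and $\nu_{\tau,\theta\tau}\ne0$ for all $\tau$ and all generators $\theta$.
\end{lemma}

We call such a limit a \emph{microscopic limit}. Part (a) follows the theory of stationary Herglotz functions of Ref.~\cite{AW}, and part (c) is modelled on Ref.~\cite{JL}.

\begin{proof}
We let the $e_l$ take values in $[-\infty,\infty]$. Tightness follows from $\av{u_l^2}\le1$, Eq.~(\ref{weak}), and normality of families of Herglotz functions. Pass first to a subsequence along which $E,V,e,u$ and $G(\cdot)$ converge. A shift of $E$ by $O(1/N)$ changes its law by $o(1)$, so the limit is stationary under translations of the $e$ axis. A stationary point process is either empty or unbounded in both directions. Together with Eq.~(\ref{WM}), this gives the first assertion.

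By Eq.~(\ref{WM}), levels with $|e_l|>L$ contribute $O(b/L)$ in mean to $\Im G(ib)$. Hence, in the limit, $\pi^{-1}\Im G_{oo}$ is the Poisson integral of the stationary measure $\sum_lu_l(o)^2\delta_{e_l}$, which has finite intensity. By the ergodic theorem, $\pi^{-1}\Im G_{oo}(ib)$ converges almost surely and in $L^1$ to the conditional intensity given the invariant events. Where this intensity vanishes, so does the measure.

The bounded function $1/(G_{oo}+i)$ is the Poisson integral of its stationary values on $\Im\zeta=1$. It therefore converges almost surely as $\zeta\to i\infty$, and its limit is nonzero by Eq.~(\ref{weak}). The same arguments apply to the vectors $\delta_{\tau x}\pm\delta_{\tau'x}$, which covers all entries. Call the limit $g$.

By a diagonal argument, we can let $b_N\le N$ grow so slowly that $G(ib_N)$ converges to $g$ jointly with the other variables, and that the mean of $\min(\nu_x(1),b_N^2)$ converges to the mean of its limit. The latter variables are then uniformly integrable. Since $\nu_x(1)\le b_N\nu_x(b_N)$, part (b) follows. A further subsequence makes $\mu$ converge as well.

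For (c), let $y=\theta x\ne x$. At large $|w|$ we have $(H-w)^{-1}_{xy}=-w^{-2}+O(|w|^{-3})$. The function $\ln|(H-w-i\eta)^{-1}_{xy}|$ is subharmonic and bounded above in the upper half-plane, and its positive part has a bounded integral over $\mathbb R$ by Eq.~(\ref{weak}). The Poisson inequality at a fixed distant point thus bounds the integral of its negative part over $I$, uniformly in $0<\eta\le1$. Hence $g_{o\theta}\neq0$ almost surely.

On $\{\nu>0\}=\{\Im\Sigma_x>0\}$, Eq.~(\ref{schur}) passes to the limit, together with the independence of its coefficients from $\epsilon_x$. For $a\ne0$ and $\Im\Sigma>0$, the function $\Im[a/(\epsilon-\Sigma)]$ of real $\epsilon$ is rational and nonconstant. Therefore $\nu_{o\theta}\ne0$ and $\nu_{\theta\theta}\ne0$ almost surely on $\{\nu>0\}$. Moving the root proves (c).
\end{proof}

Statements about amplitudes below refer to the event that the levels are finite. On its complement $\nu=0$.

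\section{Wavefunction correlations}
\label{s3}

\subsection{From RRG to arbitrary graphs}

\begin{theorem}\label{t1}
In every microscopic limit there is a positive semidefinite matrix $C=(C_{kl})_{k,l\in\mathbb Z}$, a measurable function of $(\Omega,X)$, with the following properties.

(a) It does not depend on the choice of the root: $C\circ\tau=C$ almost surely for all $\tau\in\Gamma$.

(b) Conditionally on $(\Omega,V,g,C)$, the amplitudes $u_l(\tau)$ are centered and jointly Gaussian, with
\begin{equation}
{\rm Cov}\bigl(u_k(\tau),u_l(\tau')\bigr)=C_{kl}\,\nu_{\tau\tau'} .
\end{equation}
\end{theorem}

Since the conditioning includes $\Omega$, the theorem describes the variation of given eigenfunctions over the sites of a given sample.

On $\{\nu=0\}$ all amplitudes vanish and we set $C=0$. On $\{\nu>0\}$ we work with the finite measure $m(F)=\E\av{\nu F}$ and the scalar product $(B,F)=\E\av{\nu BF}$. By Lemma \ref{l1}(c), moves of the root preserve the null sets of $m$. Put
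\begin{equation}
U_l=\frac{u_l(o)}{\sqrt\nu},\qquad PF=\sum_lU_l\av{\nu U_lF},\qquad D_{l\tau}=\sqrt\nu\,\frac{\partial}{\partial u_l(\tau)},\qquad \kappa_\sigma=\frac{\nu_{o\sigma}}\nu .
\end{equation}
For fixed $\Omega$, the map $Jc=\sum_lc_lU_l$ is a contraction from $\ell^2$ to $L^2(\nu\mu)$, by orthonormality and Fatou's lemma. Thus $P=JJ^*$ is a positive contraction.

\subsection{Integration by parts}

For a function $f$ we write $f_{xz}=\sum_lf(e_l)u_l(x)u_l(z)$. With respect to the site average, this kernel defines an operator of norm at most $\sup|f|$ and of squared Hilbert--Schmidt norm $\sum_lf(e_l)^2$. For an integer $n\ge2$, let
\begin{equation}
R(e)=\frac e{1+e^2},\qquad s(e)=\frac1{\pi\ln n}\int_1^n\Bigl[\frac e{e^2+b^2}-\frac e{e^2+n^2}\Bigr]db,\qquad p(e)=\frac1{\ln n}\int_1^n\frac{b\,db}{e^2+b^2}.
\end{equation}
We have $0\le p\le1$, and $p\to1$ pointwise as $n\to\infty$. Moreover,
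\begin{equation}
|s(e)|\le\frac{\min(1,n/|e|)}{\ln n},\qquad |s(e)|\le\frac{K_n}{1+e^2}.
\label{sbound}
\end{equation}
The operator $s$ is small, but its derivative with respect to a site energy is not. We will always take $N\to\infty$ first and $n\to\infty$ second.

For bounded random functions $A,B$ on the graph and $\sigma\in\Gamma$, define
\begin{equation}
\Pi_\sigma(A,B)=\avv{A(x)R_{xz}\,s_{x,\sigma z}B(z)},\qquad \bar\nu_x=\frac1{\ln n}\int_1^n\nu_x(b)\frac{db}b .
\end{equation}
We claim that
\begin{equation}
\E|\Pi_\sigma(A,B)|\le K\bigl(\E\av{\bar\nu A^2}\bigr)^{1/2}\bigl(\E\av{\bar\nu B^2}\bigr)^{1/2}+\frac{K\|A\|_\infty\|B\|_\infty}{\ln n}.
\label{Pibound}
\end{equation}
To see this, expand $R$ in eigenstates. The $l$th term is at most $|R(e_l)|\av{A^2u_l^2}^{1/2}\av{B^2u_l^2}^{1/2}/\ln n$. For $|e|\le n$ one has $|R(e)|\le4\int_1^ndb/(e^2+b^2)$, so these levels give the first term by the Cauchy--Schwarz inequality. For the levels with $|e_l|>n$ we use Hilbert--Schmidt norms. By Eqs.~(\ref{WM}) and (\ref{sbound}), their mean squares are $O(1/n)$ for this part of $R$ and $O(n/\ln^2n)$ for $s$. This gives the second term.

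Now let $A,B$ be bounded continuous functions of $(\Omega,X)$ that vanish unless $g_{oo}$ lies in a compact subset of the upper half-plane. Such functions are dense in $L^2(m)$. Since $\bar\nu_x\le K_n\nu_x(1)$, Lemma \ref{l1}(a,b) gives $\E\av{\bar\nu A^2}\to(A,A)$. Taking limits along fixed free ultrafilters in $N$ and $n$, we obtain bounded operators $T_\sigma$ on $L^2(m)$:
\begin{equation}
(B,T_\sigma A)=\lim_n\lim_N\E\,\Pi_\sigma(A,B).
\end{equation}
Like $P$, they commute with multiplication by bounded functions of $\Omega$. The operator $T=T_o$ is self-adjoint.

Call $F$ \emph{admissible} if it satisfies three conditions. It is a smooth function of finitely many coordinates of $X$, with site labels in a finite set $\Lambda\ni o$. It is bounded together with its first derivatives. Finally, it vanishes unless $(g_{\tau\tau'})_{\tau,\tau'\in\Lambda}$ lies in a compact set on which all $\nu_{\tau\tau}>0$.

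\begin{lemma}\label{l2}
Let $F$ be admissible. If the only amplitudes on which $F$ depends are the $u_l(o)$, then for every $\sigma$
\begin{equation}
\kappa_\sigma PF=\sum_lU_l\,T_\sigma(D_{lo}F).
\label{S1}
\end{equation}
In general, for every bounded measurable $B$,
\begin{equation}
(B,PF)=\sum_{l,\tau}\bigl((D_{l\tau}F)\circ\tau^{-1},\,T_{\tau^{-1}}(U_lB)\bigr).
\label{S2}
\end{equation}
\end{lemma}

\begin{proof}
Put $A=\sqrt\nu F$ and $\partial_{l\tau}=\partial/\partial u_l(\tau)$. We test against smooth compactly supported functions $B$ of the following arguments:
\begin{itemize}
\item the coordinates of $X$ with $|l|\le r$ and site labels in $\Lambda$;
\item the energy $E$ and the levels $e_l$ with $|l|\le r+1$;
\item finitely many averages $\av{f_j}$, where each $f_j$ is a smooth compactly supported function of some of the coordinates in the first item.
\end{itemize}
Here $r$ and $\Lambda\ni\sigma$ are large enough to cover $A$. On the support of $B$ we require that $\nu>0$, that these levels be distinct and nonzero, and that $\epsilon_o$ lie in the open set where $\gamma$ is positive and $C^1$. These conditions hold $m$-almost everywhere, so the test functions determine a function up to an $m$-null set.

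Let $\chi_z$ be the indicator that $\Im\Sigma_z(ib)\ge1/M$ and $|a_{z,\tau z}(ib)|\le M$ for all $b\in[1,n]$ and $\tau\in\Lambda$. It does not depend on $\epsilon_z$, and $\chi_z=1$ implies $|G_{z,\tau z}(ib)|\le M^2$. Since $G(ib)\to g$ almost surely in the limit,
\begin{equation}
\lim_{M\to\infty}\sup_n\limsup_N\E\av{(1-\chi)B^2}=0 .
\label{chi}
\end{equation}
Write $\partial_z=\partial/\partial\epsilon_z$. Integration by parts gives
\begin{equation}
\E\avv{\chi_z\,[\partial_z+(\gamma'/\gamma)(\epsilon_z)]\;s_{x,\sigma z}A(x)B(z)}=0 .
\label{ibp}
\end{equation}
It is legitimate because the relevant eigenvalues are simple and keep their labels on the support of $B$. After averaging over signs, their eigenvectors can be chosen continuously, and the integrand is Lipschitz in $\epsilon_z$. The derivatives are
\begin{equation}
\partial_zG_{xy}=-G_{xz}G_{zy},\qquad \partial_ze_l=u_l(z)^2,\qquad \partial_zu_l(x)=-R^{(l)}_{xz}u_l(z),\qquad R^{(l)}_{xz}=\sum_{k\ne l}\frac{u_k(x)u_k(z)}{e_k-e_l}.
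\end{equation}
On the support of $B$, and for $|l|\le r$,
\begin{equation}
R^{(l)}_{xz}-R_{xz}=\sum_kd_ku_k(x)u_k(z),\qquad |d_k|\le\frac K{1+e_k^2}.
\label{dk}
\end{equation}
We now examine the three contributions to Eq.~(\ref{ibp}) at fixed $M$.

\emph{Derivative of $B$.} The function $\chi_z(\partial_z+\gamma'/\gamma)B(z)$ has mean square bounded uniformly in $n$ and $N$. Indeed, $\partial_zg_{\tau\tau'}(z)=-g_{\tau o}g_{o\tau'}$ is bounded on the support, and so is $u_l(z)^2\le\pi(1+e_l^2)\nu_z(1)$. By Eq.~(\ref{dk}), $\chi_z|R^{(l)}_{\tau z,z}|^2\le K[1+\nu_{\tau z}(1)]$, which has bounded mean. In $\partial_z\av{f_j}$, the amplitudes contribute $u_l(z)$ times the bounded operator $R^{(l)}$ applied to a bounded function. The potentials contribute $O(1/N)$, and the entries of $g$ contribute $O(1/b_N)$ by the Ward identity
\begin{equation}
\frac1N\sum_x|G_{xz}(ib_N)|^2=\frac{\Im G_{zz}(ib_N)}{b_N}.
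\label{ward}
\end{equation}
Since $\|s\|\le1/\ln n$, the whole contribution is $O(1/\ln n)$.

\emph{Derivative of $A$.} Equation (\ref{sbound}) gives $|s_{x,\sigma z}|\le K_n[\nu_x(1)+\nu_{\sigma z}(1)]$. Combining this with Eq.~(\ref{ward}), we see that the dependence of $A$ on $g$ contributes $O(K_n/b_N)$. Its dependence on $V$ contributes $O(K_n/N)$. Both vanish as $N\to\infty$. In the remaining terms, Eq.~(\ref{dk}) lets us replace $R^{(l)}$ by $R$ at a cost $K\|s\|\,\E\sum_k(1+e_k^2)^{-1}=O(1/\ln n)$. What is left is
\begin{equation}
-\sum_{l,\tau}\E\avv{\partial_{l\tau}A(x)\,R_{\tau x,z}\,s_{x,\sigma z}\,u_l(z)\chi_zB(z)} .
\label{main1}
\end{equation}

\emph{Derivative of $s$.} We have
\begin{equation}
\partial_zs_{x,\sigma z}=-\frac1{\pi\ln n}\int_1^n\Re\bigl[G_{xz}(ib)G_{z,\sigma z}(ib)-G_{xz}(in)G_{z,\sigma z}(in)\bigr]db .
\end{equation}
The kernel $G(ib)$ has operator norm at most $1/b$, so the second product contributes $O(1/\ln n)$. In the first we replace $G_{z,\sigma z}(ib)$ by $g_{o\sigma}(z)$. The error is at most a constant times the average, with respect to $db/(b\ln n)$, of the root mean square of $\chi B\,[G_{z,\sigma z}(ib)-g_{o\sigma}]$. It tends to zero by boundedness and Lemma \ref{l1}(a). The real part of $g_{o\sigma}$ now multiplies an operator of norm $O(1/\ln n)$. The imaginary part gives
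\begin{equation}
\E\avv{A(x)\,p_{xz}\,\nu_{o\sigma}(z)\chi_zB(z)} .
\label{main2}
\end{equation}

Thus the sum of (\ref{main1}) and (\ref{main2}) tends to zero. We need this in two cases. If only $\tau=o$ occurs, the terms of (\ref{main1}) are $\Pi_\sigma(\partial_{lo}A,u_l\chi B)$. If $\sigma=o$, the substitution $x\to\tau^{-1}x$ turns them into $\Pi_{\tau^{-1}}(u_l\chi B,(\partial_{l\tau}A)\circ\tau^{-1})$.

In both cases we remove $\chi$ by letting $M\to\infty$ last. For (\ref{main2}) this uses Eq.~(\ref{chi}) and $\|p\|\le1$. For (\ref{main1}) it uses Eqs.~(\ref{Pibound}) and (\ref{chi}), Lemma \ref{l1}(b), and the uniform integrability in $n$ of the limiting variables $\bar\nu$, which converge in $L^1$.

Without $\chi$, the expression (\ref{main2}) equals $\E\sum_kp(e_k)\av{Au_k}\av{u_k\nu_{o\sigma}B}$. Each term converges as $N\to\infty$, because $\av{u_k^2}\le1$. The tail is uniformly small by Bessel's inequality and the decay of $p$. As $n\to\infty$, dominated convergence replaces $p$ by $1$, and the result is $(\sqrt\nu B,\kappa_\sigma PF)$. Renaming $\sqrt\nu B$ as $B$ gives Eqs.~(\ref{S1}) and (\ref{S2}). The latter extends to all bounded $B$, since both sides pair $B$ with functions in $L^1(m)$.
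\end{proof}

\subsection{The same point}

Let $\mathcal F$ be the $\sigma$-algebra generated by $\Omega,g,V$ and the $U_l$. In this subsection all spaces refer to the measure $m$, and $D_l=D_{lo}=\partial/\partial U_l$. Let $\mathcal C$ be the span of the products $hf(U)$, where $h$ is a bounded measurable function of $(\Omega,g,V)$ and $f$ is smooth and compactly supported in finitely many $U_l$. This space is dense in $L^2(\mathcal F)$.

For a fixed finite set of levels, Eq.~(\ref{S1}) is preserved when $F$ and the $D_lF$ converge in $L^2$. It therefore holds on $\mathcal C$. Cutting off large $U$ extends it to smooth $f$ that grow at most linearly together with their gradients. Such an $f$ may also depend continuously on bounded parameters that are functions of $\Omega$, as one sees by approximating them with simple functions. These extensions cover all uses below.

Let $\M$ be the $\sigma$-algebra of sets in $\mathcal F$ whose indicators commute with $P$ on $L^2(\mathcal F)$. It contains the events determined by $\Omega$. Denote the conditional expectation with respect to $m$ by $\E_\M$.

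We let $b\to\infty$ along the integers. Sums with the weights $t_l$ are from now on truncated at a value of $|l|$ that grows fast enough to preserve Eq.~(\ref{lln}). In particular,
\begin{equation}
Q=\sum_lt_lU_l^2\to1\quad\text{in }L^1 .
\end{equation}

\begin{lemma}\label{l3}
There is an $\M$-measurable function $w$ with $0<w\le1$ such that $PU_l=wU_l$ and $T=w\,\E_\M$ on $L^2(\mathcal F)$. Moreover, if $\mathcal F$-measurable functions $A_b$ are uniformly bounded and converge in measure, then
\begin{equation}
\sum_lt_l\,[T(A_bU_l)]^2\to0\quad\text{in }L^1 .
\label{decay}
\end{equation}
\end{lemma}

\begin{proof}
We use Eq.~(\ref{S1}) with $\sigma=o$. For $S=P$ or $S=T$, the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_l\bigl|\bigl(t_lBU_l,S(AU_l)\bigr)\bigr|\le K(Q,B^2)^{1/2}(Q,A^2)^{1/2}.
\label{cs}
\end{equation}

\emph{Step 1.} Let $A\in\mathcal C$, and choose $\varphi\in C_c^\infty$ with $\varphi(1)=0$ and $\varphi'(1)=1$. For $F=A\varphi(Q)$ we obtain
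\[
P(A\varphi(Q))=\sum_lU_lT(\varphi(Q)D_lA)+2\sum_lt_lU_lT(A\varphi'(Q)U_l).
\]
The left-hand side and the first sum tend to zero in $L^1$. Equation (\ref{cs}) allows us to replace $\varphi'(Q)$ by $1$. Hence
\begin{equation}
\sum_lt_lU_lT(AU_l)\to0\quad\text{in }L^1 .
\label{xi}
\end{equation}

\emph{Step 2.} Take $F=AU_l$, multiply by $t_lU_l$, and sum:
\begin{equation}
\sum_lt_lU_lP(AU_l)=Q\,TA+\sum_jU_j\sum_lt_lU_lT(U_lD_jA)\ \longrightarrow\ TA .
\label{plus}
\end{equation}
The convergence holds in measure by Eq.~(\ref{xi}). It holds in $L^1$ because Eq.~(\ref{cs}) makes the left-hand side uniformly integrable. It follows that $T$ preserves $L^2(\mathcal F)$ and, since $P\ge0$, that $T\ge0$ there.

Positivity gives $\|TF\|^2\le\|T\|(F,TF)$. Pairing Eq.~(\ref{xi}) with $A$ therefore proves Eq.~(\ref{decay}) for $A_b=A\in\mathcal C$. The general case follows by approximation, since the $L^1$ norm in Eq.~(\ref{decay}) is at most $K(Q,A_b^2)$.

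\emph{Step 3.} We show that $Y=TA$ can be treated as a constant in Eq.~(\ref{S1}). Let $Z_l$ be a finite partial sum of the series defining $P(AU_l)$. By Eq.~(\ref{plus}), these sums can be taken so long that $Y_b=\sum_lt_lU_lZ_l\to Y$ in measure. The function $Y_b$ is a quadratic form in $U$ whose coefficients are bounded functions of $\Omega$.

For $F\in\mathcal C$ and any $\varphi\in C_c^\infty$, put $F_b=\varphi'(Y_b)F$. Then
\[
P(\varphi(Y_b)F)=\sum_lU_lT(\varphi(Y_b)D_lF)+\sum_lt_l\bigl[U_lT(F_bZ_l)+Z_lT(F_bU_l)\bigr].
\]
Pairing the last sum with a bounded $\mathcal F$-measurable $B$ gives
\[
\sum_l\bigl(t_lT(BU_l),F_bZ_l\bigr)+\sum_l\bigl(t_lBZ_l,T(F_bU_l)\bigr).
\]
This tends to zero by Eq.~(\ref{decay}), because $\sum_l(t_l,Z_l^2)\le(Q,A^2)$ is bounded. Letting $b\to\infty$ and then $F\to U_l$, we find
\begin{equation}
P(hU_l)=U_l\,Th\qquad\text{for all }l,
\label{inter}
\end{equation}
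where $h=\varphi(TA)$. For $h=1$ the same identity is Eq.~(\ref{S1}) with $F=U_l$.

\emph{Step 4.} For almost every $\Omega$, Eq.~(\ref{inter}) says that $JS_h=(Th)J$, where $S_h=J^*hJ$ is bounded and self-adjoint. This extends from finite sequences to $\ell^2$ because multiplication operators are closed. The resolvents are then intertwined as well, so
\[
J\phi(S_h)=\phi(Th)J
\]
for every bounded real Borel function $\phi$. Hence $\phi(Th)P=J\phi(S_h)J^*$ is self-adjoint, which means that $\phi(Th)$ commutes with $P$. Thus $Th$ is $\M$-measurable.

Put $w=T1$. If $\phi$ is the indicator of $\mathbb R\setminus(0,1]$, then $J\phi(J^*J)=0$, so $\phi(w)U_l=0$ for all $l$. Since $Q\to1$, almost everywhere some $U_l$ is nonzero. Therefore $0<w\le1$.

Letting $\varphi(TA)\to TA$ shows that $T^2$ maps $L^2(\mathcal F)$ into $L^2(\M)$. So does $T$, because the ranges of a self-adjoint operator and of its square have the same closure. Finally, for bounded $\M$-measurable $v$, Eq.~(\ref{plus}) gives
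\[
(v,TA)=\lim\sum_l\bigl(t_lvPU_l,AU_l\bigr)=\lim(Qvw,A)=(vw,A).
\]
Hence $TA=w\,\E_\M A$.
\end{proof}

We can now define the envelope:
\begin{equation}
C_{kl}=\E_\M[U_kU_l].
\end{equation}

\subsection{Different points}

The next lemma is the source of the factor $\nu_{\tau\tau'}$ in the covariance.

\begin{lemma}\label{l4}
On $L^2(\mathcal F)$ one has $T_\sigma=\kappa_\sigma T$ for every $\sigma$.
\end{lemma}

\begin{proof}
The map $S=T_\sigma-\kappa_\sigma T$ takes $L^2$ convergence to convergence in measure. Let $F=he^{ia\cdot U}$, where $h$ is a bounded function of $(\Omega,g,V)$ and $a\cdot U=\sum_{|l|\le r}a_lU_l$. Comparing Eq.~(\ref{S1}) for $\sigma$ and for $o$ gives $(a\cdot U)\,SF=0$.

Let $\mathcal N_r$ be the set on which some $U_l$ with $|l|\le r$ is nonzero. By Fubini's theorem, for almost every $a$ we have $a\cdot U\ne0$ almost everywhere on $\mathcal N_r$. Thus $SF=0$ on $\mathcal N_r$ for these $a$, and by continuity for all $a$. Now fix $a$ and let $r\to\infty$. The sets $\mathcal N_r$ exhaust the space, so $SF=0$. These functions $F$ span a dense subspace.
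\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $v$ be bounded and $\M$-measurable. In Eq.~(\ref{S2}), take $B$ to be $v$ times a truncation of $U_k$. Apply Lemmas \ref{l3} and \ref{l4}, move the root by $\tau$, and remove the truncation. The left-hand side becomes $(vU_k,PF)=(vwU_k,F)$, and on the right $T(U_lB)$ becomes $vwC_{kl}$ in $L^1(m)$. Next replace $v$ by $v/(w+\delta)$ and let $\delta\to0$. In terms of the admissible function $A=\sqrt\nu F$, the result is
\begin{equation}
\E\av{v\,u_k(o)A}=\sum_{l,\tau}\E\av{\nu_{o\tau}\,[(vC_{kl})\circ\tau]\,\partial_{l\tau}A}.
\label{stein}
\end{equation}
These limits are justified because $|\nu_{o\tau}|\le K\nu_{\tau\tau}$ on the support of $A$.

We first prove that $v$ is invariant. Suppose that $A$ involves the levels $|l|\le r$ and that $\sigma\in\Lambda$. Assume for the moment that $v$ vanishes unless $C_{ll}\le M$ for these $l$. By truncation, Eq.~(\ref{stein}) holds with $Au_k(\sigma)$ in place of $A$. Replace $v$ by $t_kv$ and sum over $k$:
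\begin{align}
\E\Bigl\langle vA\sum_kt_ku_k(o)u_k(\sigma)\Bigr\rangle={}&\E\av{\nu_{o\sigma}\,[(v\,\E_\M Q)\circ\sigma]\,A}\nonumber\\
&+\sum_{l,\tau}\E\Bigl\langle\nu_{o\tau}\,\partial_{l\tau}A\sum_kt_k\,[(vC_{kl})\circ\tau]\,u_k(\sigma)\Bigr\rangle .
\label{inv}
\end{align}
By the Cauchy--Schwarz inequality, the second line tends to zero if
\begin{equation}
v^2\sum_kt_kC_{kl}^2\to0\quad\text{in }L^1(m).
\label{Cdecay}
\end{equation}
This function is at most $KM\,\E_\M Q$, so it is uniformly integrable. To see that it tends to zero in measure, write $U_l=U'+U''$ with $U'$ bounded and $U''$ small in $L^2$. The sum $\sum_kt_k(\E_\M[U'U_k])^2$ tends to zero in measure by Lemma \ref{l3}. The corresponding sum for $U''$ is at most $\E_\M[U''^2]\,\E_\M Q$, which is small in measure. This proves Eq.~(\ref{Cdecay}).

Letting $b\to\infty$ in Eq.~(\ref{inv}) and using Eq.~(\ref{lln}), we get
\[
\E\av{\nu_{o\sigma}\,(v-v\circ\sigma)\,A}=0 .
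\]
Dominated convergence removes the restriction on $v$. The function $A$ is arbitrary, and any bounded function of $\Omega$ can be absorbed in $v$. Hence $\nu_{o\sigma}(v-v\circ\sigma)=0$ almost surely. By Lemma \ref{l1}(c), $v=v\circ\theta$ for every generator. Thus all $\M$-measurable functions are invariant, which proves (a).

We can now drop $\circ\,\tau$ from Eq.~(\ref{stein}) and move the root to any $\sigma$:
\[
\E\av{v\,u_k(\sigma)A}=\sum_{l,\tau}\E\av{v\,C_{kl}\,\nu_{\sigma\tau}\,\partial_{l\tau}A}.
\]
Take $A=h(g,V)\exp[i\sum a_{l\tau}u_l(\tau)]$, with a finite sum in the exponent. Let $\Phi(a)$ be the conditional characteristic function of these amplitudes given $(\M,g,V)$. It is $C^1$, because the amplitudes are integrable. Almost surely, for all rational $a$ and hence for all $a$,
\[
\frac{\partial\Phi}{\partial a_{k\sigma}}=-\sum_{l,\tau}C_{kl}\,\nu_{\sigma\tau}\,a_{l\tau}\,\Phi,\qquad \Phi(0)=1 .
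\]
The solution is the Gaussian characteristic function with covariance $C_{kl}\nu_{\sigma\tau}$. It depends only on $(C,g)$, which proves (b).
\end{proof}

\section{Lower bound and its saturation}
\label{s4}

\subsection{Arbitrary graphs}

For a quantity $f_k(x)$ attached to the $k$th eigenstate, define
\begin{equation}
\mathcal S_N[f]=\frac1{N|I|}\,\E\sum_{\lambda_k\in I}\av{f_k}.
\end{equation}
Then $\mathcal S_N[1]$ is the mean density of states in $I$. After division by it, $\mathcal S_N[u_k(o)^2u_k(\tau)^2]$ is $N^2\alpha$ for the pairs $(x,\tau x)$, and $\mathcal S_N[|u_k(o)|^{2q}]$ is the average of $N^{q-1}P_q$.

In a microscopic limit, let $\rho=\lim_{L\to\infty}n_{[0,L]}/L$ be the density of levels. The variable $V$ defines an Anderson operator on a limiting rooted graph, which for RRG is the Bethe lattice. Let $\nu_\infty(E)$ be the density of the absolutely continuous part of its spectral measure at the root. Let $\rho_\infty(E)$ be the density of the averaged spectral measure. A bar denotes the average over $V$, and $0/0=0$.

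\begin{theorem}\label{t2}
Along every microscopic limit, for every $\tau\in\Gamma$ and every $q>1$,
\begin{align}
\liminf_N\mathcal S_N[u_k(o)^2u_k(\tau)^2]&\ge\E\,\frac{\av{\nu_{oo}\nu_{\tau\tau}+2\nu_{o\tau}^2}}{\rho},\label{lb1}\\
\liminf_N\mathcal S_N[|u_k(o)|^{2q}]&\ge\frac{c_q}{|I|}\int_I\frac{\overline{\nu_\infty(E)^q}}{\rho_\infty(E)^{q-1}}\,dE .\label{lb2}
\end{align}
Here $c_q$ is the absolute moment of order $2q$ of a standard Gaussian variable, so that $c_2=3$.
\end{theorem}

For RRG and $q=2$, the right-hand side of Eq.~(\ref{lb2}) is the value obtained in Ref.~\cite{TM}.

\begin{proof}
Put $\mathcal S[f]=\E\sum_{0\le e_k<1}\av{f_k}$ in the limit. If $f$ is a bounded continuous function of the energy, $V$ and $u_k$, averaging over $E$ gives $\mathcal S_N[f]\to\mathcal S[f]$. Here Eq.~(\ref{WM}) controls the ends of $I$ and the number of terms. For nonnegative continuous $f$, truncation gives $\liminf\mathcal S_N[f]\ge\mathcal S[f]$.

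The variables $E,V,g,\rho$ are invariant under translations of the $e$ axis. As in the proof of Lemma \ref{l1}, the ergodic theorem gives, for every nonnegative function $h$ of them,
\begin{equation}
\mathcal S[h]=\E\av{\rho h},\qquad \mathcal S[h\,u_k(o)^2]=\E\av{\nu h}.
\label{camp}
\end{equation}
By Theorem \ref{t1}, the second quantity also equals $\mathcal S[h\nu C_{kk}]$. Thus, with respect to $\mathcal S$ and on $\{\nu>0\}$, the conditional mean of $C_{kk}$ given $(E,V,g,\rho)$ is $1/\rho$. Wick's formula gives
\[
\mathcal S[u_k(o)^2u_k(\tau)^2]=\mathcal S\bigl[C_{kk}^2(\nu_{oo}\nu_{\tau\tau}+2\nu_{o\tau}^2)\bigr],
\]
and Eq.~(\ref{lb1}) follows from Jensen's inequality. In the same way,
\begin{equation}
\mathcal S[|u_k(o)|^{2q}]\ge c_q\,\E\av{\nu^q\rho^{1-q}} .
\label{lb3}
\end{equation}

To prove Eq.~(\ref{lb2}), we may pass to a subsequence realizing the lower limit and assume that it is finite. Then $u_k(o)^2$ is uniformly integrable. Let $h(E,V)\ge0$ be continuous and depend on finitely many coordinates. The spectral measure at the root depends continuously on $V$, since its moments are local. Therefore
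\[
\E\av{\nu h}=\lim\mathcal S_N[h\,u_k(o)^2]\ge\frac1{|I|}\int_I\overline{h\,\nu_\infty}\,dE .
\]
By the law of large numbers for the site average of $h$,
\[
\E\av{\rho h}=\lim\mathcal S_N[h]=\frac1{|I|}\int_I\overline h\,\rho_\infty\,dE .
\]
Given $(E,V)$, the conditional mean of $\nu$ is thus at least $\nu_\infty$, and that of $\rho$ equals $\rho_\infty$. The function $\nu^q\rho^{1-q}$ is jointly convex and increases with $\nu$. Equation (\ref{lb2}) now follows from Eq.~(\ref{lb3}).
\end{proof}

\subsection{Expanders}

A sequence of graphs is a sequence of expanders if, with $K$ independent of $N$,
\begin{equation}
\av{f^2}-\av f^2\le\frac KN\sum_{x\sim y}[f(x)-f(y)]^2\qquad\text{for all real }f .
\label{poinc}
\end{equation}
Typical RRG of fixed degree at least three have this property, as do Ramanujan graphs. No condition on short loops is imposed.

\begin{theorem}\label{t3}
Consider a microscopic limit of a sequence of expanders.

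(a) The envelope $C$ and the event $\{\nu>0\}$ are determined by the sample $\Omega$. In particular, $C_{kl}\av\nu=\av{u_k(o)u_l(o)}$ and $0\le C_{kk}\av\nu\le1$.

(b) Suppose in addition that $\mathcal S_N[|u_k(o)|^{2q}]$ is bounded for some $q>2$. Then $C_{kl}=\delta_{kl}/\rho$, and Eq.~(\ref{lb1}) holds with a limit and with equality. Moreover, for almost every sample with finite levels and all $k\ne l$,
\begin{equation}
\av{u_k(o)^2u_k(\tau)^2}=\frac{\av{\nu_{oo}\nu_{\tau\tau}+2\nu_{o\tau}^2}}{\rho^2},\qquad
\av{u_k(o)^2u_l(\tau)^2}=\frac{\av{\nu_{oo}\nu_{\tau\tau}}}{\rho^2}.
\label{final}
\end{equation}
\end{theorem}

\begin{proof}
For bounded continuous $f(\Omega,X)$, Eq.~(\ref{poinc}) passes to the limit in the form
\[
\E\bigl[\av{f^2}-\av f^2\bigr]\le K\sum_\theta\E\av{(f-f\circ\theta)^2}.
\]
By density, this holds for all bounded measurable $f$. Every invariant function is therefore a function of $\Omega$. Part (a) follows from Theorem \ref{t1} and Lemma \ref{l1}(c).

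Under the hypothesis of (b), the variables $\av{|u_k|^{2q}}\,1\{|e_k|\le L\}$ are tight for every $k$ and $L$. Orthonormality thus survives in the limit: $\av{u_k(o)u_l(o)}=\delta_{kl}$. Equation (\ref{lln}) gives $\av\nu=\lim\sum_lt_l=\rho$, so $C_{kl}=\delta_{kl}/\rho$. Wick's formula yields Eq.~(\ref{final}). Since $q>2$, the product $u_k(o)^2u_k(\tau)^2$ is uniformly integrable, and its average $\mathcal S_N$ converges to $\mathcal S$. Equations (\ref{final}) and (\ref{camp}) then give equality in Eq.~(\ref{lb1}).
\end{proof}

Some geometric assumption is necessary in (a). On a disjoint union of two graphs of equal size, for example, every eigenfunction vanishes on one half of the sites.

\section{Summary}
\label{s5}

We have studied the local statistics of eigenstates of the Anderson model on graphs of bounded degree, for site energies with a bounded, compactly supported, piecewise $C^1$ density. In every microscopic limit the following holds.
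\begin{itemize}
\item Nearby eigenstates are conditionally Gaussian waves with covariance $C_{kl}\nu_{xy}$. Their spatial structure is fixed by the Green function, and the only remaining freedom is a locally constant envelope.
\item Fluctuations of the envelope can only increase the self-correlation. The ergodic expression for $\alpha(r)$, written with the finite-graph Green function, is therefore a lower bound on every such graph.
\item Expansion removes the spatial fluctuations of the envelope. On expanders, the scaling $P_q=O(N^{1-q})$ for one $q>2$ already implies the ergodic expressions for $\alpha$ and $\beta$, sample by sample. This includes the ratio $\beta(0,\omega)/\alpha(0)=1/3$ for $\omega$ of the order of the level spacing.
\end{itemize}

Two parts of the picture of Ref.~\cite{TM} are not established here. First, we do not prove delocalization. If the eigenfunctions occupy a vanishing fraction of the graph, the limiting amplitudes are zero and Theorem \ref{t1} is trivial. Second, apart from Eq.~(\ref{lb2}), our formulas contain the Green function at the broadening $b_N/N$. Replacing it by the infinite-volume Green function requires a local law down to this scale. Such a law is proved, in distributional form, for weak disorder on RRG in Ref.~\cite{OAI}. It would be interesting to obtain it on deterministic expanders.

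\end{document}
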